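# Coalition Formation with Enlarged Coalitions: Stability May Require Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ agents who are divided into coalitions, where each agent's utility is the number of friends in her coalition. Without a bound on coalition size the grand coalition is stable, so any instability is caused by the bound. We ask how far the bound must be relaxed to ensure that no group of at most $k$ agents strongly blocks. For every fixed $k\ge 30$, the worst-case answer is $\Theta(n)$. Coalitions of size at most $(n+k)/2$ always suffice, even with positive edge weights. Conversely, there are unweighted graphs of bounded degree in which every partition either contains a coalition of linear size or is blocked by $30$ agents. With groups of $100$ agents, this remains true when each deviator must gain more than $10\%$. We also show that when the bound is not relaxed, the core of an unweighted game may be empty for every bound $k\ge5$. This answers the existence question of Levinger, Hazon, Simola and Azaria for all bounds except $k=4$.

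## 1 Introduction

Suppose that the organizer of a trip assigns the participants to buses, and that each participant wants to ride with many of her friends. A group of at most $k$ participants can rent its own vehicle, and will do so if all its members gain. The organizer has one advantage: she can order larger vehicles than theirs. Are a few extra seats enough to keep every group from leaving? If not, is there at least a sufficient number of seats that does not grow with the number of participants?

These questions concern Additively Separable Hedonic Games (ASHGs) [2, 5] with symmetric, non-negative values. Levinger et al. [12] study such games when the same bound $k$ applies to the organizer and to the deviators. In the unweighted setting, they prove that the core is non-empty for $k=3$. For $k=5$, they find a core partition in each of more than 100 million random games, and they leave existence open for all $k>3$.

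Relaxing the size bound is a natural way to seek stability here. Removing the bound altogether solves the problem, and in matching markets small changes of capacity can restore stability [15].

In this paper, we show that no sublinear relaxation works in general. There is a constant $\delta>0$ such that, for all large $n$, some unweighted $n$-vertex graph of bounded degree has the following property: every partition into coalitions of size at most $\delta n$ is blocked by $30$ agents (Theorem 3). In fact, disjoint blocking groups cover at least $5\%$ of the agents. In particular, a single graph has an empty core for every size bound between $30$ and $\delta n$. With groups of $100$ agents, we can also require that each deviator improves by a factor greater than $1.1$.

The order of this lower bound is optimal. Every weighted graph has a partition into coalitions of size at most $(n+k)/2$ that no group of at most $k$ agents blocks (Theorem 1).

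We then return to the original model, and show that the core of an unweighted game may be empty for every $k\ge5$ (Theorem 5). This includes the value used in the simulations of [12]. Both of our constructions are probabilistic. The graphs are large, and the constant $\delta$ is very small.

To summarize, we determine the order of the coalition size needed for stability against groups of any fixed size $k\ge30$, and we settle whether an unweighted core always exists for every bound other than $4$.

## 2 Related Work

Drèze and Greenberg [5] introduced hedonic games, and Bogomolnaia and Jackson [2] studied the additively separable case. The work closest to ours is that of Levinger et al. [12]. Besides the results above, they show that the weighted core may be empty for $k=3$. They also show that in the unweighted setting, coalitions of size at most $k$ suffice if deviators must more than double their utilities. McKay and Manlove [14] proved unweighted existence for triples in the three-dimensional roommates model. Fioravantes et al. [9] study welfare maximization under a size bound, and Bullinger et al. [3] study deviations of single agents. Aziz et al. [1] give an unweighted game with an empty core, but for fractional utilities, under which large coalitions can be undesirable.

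Fanelli et al. [8] and Demeulemeester and Peters [4] consider stability against groups of bounded size. We use this notion, and ask how large the coalitions of a stable partition must be. Nguyen and Vohra [15] restore stability in matching with couples by slightly changing capacities, and Glitzner [11] studies incentives under capacity changes in matching.

Li et al. [13] and Shah and Viswanathan [16] divide a graph into a prescribed number of almost equal parts, with blocking groups as large as the parts. They derive approximate stability from minimum cuts. Our upper bound adapts that idea.

Two further ingredients are classical. Lemma 2 is a version of the random constructions of Erdős [6] and of Erdős and Hajnal [7]. The conflict inside our gadgets is an odd preference cycle, as in the roommates example of Gale and Shapley [10]. The main difficulty is to preserve this conflict when all friendships have equal value and the organizer may merge conflicting coalitions.

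## 3 Preliminaries

Let $G=(V,E)$ be an undirected graph on $n$ agents, with positive edge weights. Adjacent agents are *friends*. In the *unweighted setting* every weight is $1$. For $S\subseteq V$, let $W(v,S)$ be the total weight of the edges between $v$ and $S$. If $v$ belongs to the coalition $C$ of a partition $P$, her utility is $u(v,P)=W(v,C)$. We write $u(v)$ when $P$ is clear. A coalition is *$K$-bounded* if it has at most $K$ members, and a partition is $K$-bounded if all its coalitions are.

We use the following concepts.

- For $\alpha\ge1$, a non-empty set $S$ *$\alpha$-blocks* $P$ if $W(v,S)>\alpha\, u(v,P)$ for all $v\in S$. For $\alpha=1$ we say that $S$ *strongly blocks*, or simply *blocks*, $P$.
- A partition is *$(k,\alpha)$-stable* if no $k$-bounded coalition $\alpha$-blocks it.
- The *core* of the game $(G,k)$ consists of the partitions that are both $k$-bounded and $(k,1)$-stable.

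**Definition 3.1 (Required capacity).** Let $K_{k,\alpha}(n)$ be the least $K$ such that every unweighted graph on $n$ agents has a $K$-bounded, $(k,\alpha)$-stable partition.

The grand coalition shows that $K_{k,\alpha}(n)\le n$. The approximation result of [12] states that $K_{k,2}(n)\le k$.

## 4 Stability with Enlarged Coalitions

### 4.1 Upper Bound

We begin by showing that about half of the population is always enough.

**Theorem 1.** *For every weighted graph and every $1\le k\le n$, there is a $(k,1)$-stable partition into at most two coalitions, each of size at most $(n+k)/2$.*

*Proof.* Write $w(X,Y)$ for the total weight between disjoint sets $X$ and $Y$. Among all splits $V=A\cup B$ with $|A|,|B|\le(n+k)/2$, choose one that minimizes $w(A,B)$.

Assume that $S$ blocks it and $|S|\le k$. No subset of a coalition can block, so $S_A=S\cap A$ and $S_B=S\cap B$ are both non-empty. Summing the blocking inequalities over $S_A$ and cancelling the edges inside $S_A$ gives
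$$w(S_A,S_B)>w(S_A,A\setminus S_A).$$
Hence, moving $S_A$ to $B$ strictly decreases the cut. By symmetry, so does moving $S_B$ to $A$. Since
$$(|B|+|S_A|)+(|A|+|S_B|)\le n+k,$$
one of the two moves respects the size limit, a contradiction. ∎

### 4.2 A Placement Lemma

Our negative results need gadgets placed so that every large set contains one, while inside every small set they overlap almost like a forest.

Let $Z$ be a set of *sites*. A *pattern* is a list $(\Omega_1,\dots,\Omega_s)$ of finite sets, each element of which is located at one site. A *tuple* of the pattern is an element of $\Omega_1\times\dots\times\Omega_s$.

For a family $\mathcal F$ of tuples, the *incidence graph* $\Gamma$ is the bipartite multigraph on $Z\cup\mathcal F$ that joins each tuple to the site of each of its coordinates. Two parallel edges count as a cycle of length $2$. For $X\subseteq Z$, let $d_f(X)$ be the number of coordinates of $f$ located in $X$, and let
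$$\operatorname{ex}(X)=\sum_{f\in\mathcal F}\max\{0,\,d_f(X)-1\}.$$

**Lemma 2.** *For all integers $c,r,L\ge2$ and all $\varepsilon,\eta\in(0,1)$, there are constants $\delta_0>0$ and $\Delta_0$ such that the following holds for all large $N$. Let $|Z|\le cN$, and let one or two patterns of length at most $r$ be given. Suppose that each of their sets $\Omega_j$ has between $N$ and $cN$ elements, at most $c$ of them at any one site. Then there is a family $\mathcal F$ of tuples of these patterns such that:*

*(a) for each pattern and all $A_j\subseteq\Omega_j$ with $|A_j|\ge\varepsilon N$, the family contains a tuple of that pattern in $\prod_jA_j$;*

*(b) $\Gamma$ has no cycle of length at most $L$, and every site has degree at most $\Delta_0$;*

*(c) $\operatorname{ex}(X)\le(1+\eta)|X|$ whenever $|X|\le\delta_0N$.*

*Proof.* Fix an integer $q\ge8cr(c/\varepsilon)^r$. For each pattern, draw $qN$ tuples independently and uniformly. Each coordinate is located at a given site with probability at most $c/N$.

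*Large products.* There are at most $2\cdot2^{crN}$ products as in (a). The expected number of tuples in each is at least $qN(\varepsilon/c)^r\ge8crN$. By the Chernoff bound, a given product receives fewer than half of its expectation with probability at most $e^{-crN}$. Thus, with probability $1-o(1)$, each product contains at least $2N$ tuples.

*Short cycles.* The expected number of cycles of length $2j$ is at most
$$(cN)^j(2qN)^jr^{2j}(c/N)^{2j},$$
which does not depend on $N$. Thus, with probability $1-o(1)$, there are at most $N/2$ cycles of length at most $L$.

*Degrees.* Call a tuple *crowded* if more than $\Delta_0-r$ coordinates of other tuples are located at its sites. The expected number of such coordinates is at most $2qr^2c$. For a large enough constant $\Delta_0$, Markov's inequality bounds the expected number of crowded tuples by $N/10$. So with probability at least $4/5$, there are at most $N/2$ of them.

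*Small sets.* Fix $X$ with $|X|=x\ge1$ and $p=cx/N\le1$. For a single tuple $f$,
$$\mathbb E\big[p^{-\max\{0,d_f(X)-1\}}\big]\le1+\sum_{j\ge2}\binom rj p^jp^{1-j}\le1+2^rp.$$
By independence and Markov's inequality,
$$\Pr[\operatorname{ex}(X)>(1+\eta)x]\le p^{(1+\eta)x}\exp(2^{r+1}cqx).$$
There are at most $(ec^2/p)^x$ sets of size $x$. Hence, one of them violates (c) with probability at most $(C_0p^\eta)^x$, where $C_0=ec^2\exp(2^{r+1}cq)$. Choose $\delta_0\le1/c$ with $C_0(c\delta_0)^\eta\le1/10$. Summing over $1\le x\le\delta_0N$ shows that (c) fails with probability at most $1/9$.

For large $N$, all four conclusions hold for some outcome. Delete the crowded tuples and one tuple from each short cycle. This gives (b) and preserves (c). At most $N$ tuples are deleted, so (a) holds as well. ∎

### 4.3 Lower Bound

We now prove our main result.

**Theorem 3.** *Let $(k,\alpha)$ be $(30,1)$ or $(100,1.1)$. There are constants $\delta>0$ and $\Delta$ such that, for all large $n$, some unweighted graph on $n$ agents with maximum degree at most $\Delta$ has the following property. If a partition $P$ places at most $n/40$ agents in coalitions of size greater than $\delta n$, then $P$ is $\alpha$-blocked by each of at least $n/(20k)$ pairwise disjoint coalitions of size $k$.*

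The idea is to group the agents in triples, and to build each potential blocking coalition from pairs taken out of many triples. Serving one pair of a triple leaves another pair willing to deviate. The organizer can repair this by merging coalitions or by splitting pairs. We show that every such repair uses up more than three agents, so she cannot repair all the triples.

*Proof.* Let $N=\lfloor n/3\rfloor$ and $r=k/2$. We may assume that $n\le3.2N$. We use the following parameters.

| $k$ | $\alpha$ | $g$ | $J=k-2-2g$ | $\theta$ |
|---|---|---|---|---|
| $30$ | $1$ | $2$ | $24$ | $24$ |
| $100$ | $1.1$ | $6$ | $86$ | $79$ |

In both cases,
$$\alpha(\theta-1)<J\qquad\text{and}\qquad\alpha(J+3)<k-2.\tag{1}$$

**The construction.** Create $N$ *cells*, each with three agents $a_0,a_1,a_2$, indexed modulo $3$. The remaining $n-3N$ agents are isolated and play no role. The *slots* of a cell are the three ordered pairs $(a_i,a_{i+1})$. The first agent of a slot is its *junior* and the second is its *senior*.

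Apply Lemma 2 with the cells as sites and with one pattern, which consists of $r$ copies of the set of all slots. Use $c=3$, $\varepsilon=0.01$, $\eta=1/(600r)$ and $L=2/\eta$. Set $\delta=\delta_0/3.2$.

By (b), each tuple $(s_1,\dots,s_r)\in\mathcal F$ has its slots in distinct cells. We call its $k$ agents a *team*. The team creates an edge between every two of its agents that lie in different slots, with one exception. The juniors of $s_i$ and $s_j$ are not joined if the cyclic distance between $i$ and $j$ modulo $r$ is at most $g$.

Thus, a team gives $k-2$ friends to each senior and $J$ friends to each junior. There are no other edges, and by (b) each edge is created by exactly one team. The maximum degree is at most $\Delta=k\Delta_0$.

Fix a partition $P$ as in the theorem. Call a slot *open* if its junior has utility at most $\theta-1$ and its senior has utility at most $J+3$. By (1), a team whose slots are all open $\alpha$-blocks $P$. We show that many cells have an open slot.

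**A forest describing the partition.** Call a coalition of $P$ *small* if its size is at most $\delta n$. A *fragment* is a non-empty intersection of a small coalition with a cell. A *piece* is a non-empty intersection of a small coalition with a team. Pieces of different teams are regarded as different. Let $H$ be the bipartite graph that joins a fragment and a piece whenever they share an agent.

Consider a component of $H$ with $x$ fragments and $y$ pieces. They all come from one small coalition, so they belong to distinct cells and distinct teams. The component is therefore isomorphic to a subgraph of $\Gamma$, and $x\le\delta n\le\delta_0N$. By (c), it has at most $y+(1+\eta)x$ edges.

Choose a spanning tree of the component, rooted at a fragment. At most $\eta x+1$ edges lie outside the tree. If there is any such edge, the component contains a cycle, and (b) gives $x\ge1/\eta$. In either case, at most $2\eta x$ edges lie outside the tree. There are at most $3N$ fragments, so $H$ has at most $6\eta N$ non-tree edges.

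Call a piece *plain* if all its edges are tree edges. Call a cell *regular* if its agents all lie in small coalitions and every piece that meets it is plain. A piece meets at most $r$ cells. Hence, the number of cells that are not regular is at most
$$n/40+6\eta rN\le0.09N.\tag{2}$$

**Distributing tokens.** Each plain piece $Q$ acts as follows.

1. It takes one token from each of its agents outside its parent fragment.
2. It gives four tokens to the cell of its parent fragment, or all its tokens if it has fewer than four.
3. It divides the rest equally among the cells in which it has exactly one agent, if there are any.

An agent pays only to the parent of her own fragment. Therefore, at most $3N$ tokens are distributed.

**Claim 3.1.** *A regular cell that receives fewer than $3.7$ tokens has an open slot.*

*Proof.* Let $\ell$ be the number of tokens that the cell receives in step 2. This is an integer, so $\ell\le3$. In particular, every child piece of a fragment of this cell gave the cell all its tokens.

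Let $a$ be an agent of the cell, and let $F$ be her fragment. Every friend of $a$ in her coalition is joined to her by some team, and so shares a piece of that team with her. This piece is plain, so it is either the parent of $F$ or a child of $F$. In the second case the friend, who lies in another cell, paid one of the $\ell$ tokens. Thus, all but at most $\ell$ of the friends of $a$ in her coalition come from the parent piece of $F$.

Call $a$ *rich* if $u(a)\ge\theta$. If no agent of the cell is rich, then all its slots are open. So suppose that $a$ is rich. Then $F$ has a parent piece $Q$ that contains $a$, and $|Q|\ge\theta+1-\ell$.

Assume that $a$ is the only agent of $Q$ in the cell. The piece $Q$ has at most two agents in its parent fragment, so at least $|Q|-6$ tokens remain for step 3. They are divided among at most $k-|Q|$ cells. Our cell therefore receives at least
$$\ell+\frac{|Q|-6}{k-|Q|}\ \ge\ \ell+\frac{\theta-5-\ell}{k-\theta-1+\ell}$$
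tokens. The right-hand side is $\ell+\frac{19-\ell}{5+\ell}$ for $k=30$, and $\ell+\frac{74-\ell}{20+\ell}$ for $k=100$. Both are at least $3.7$ for $\ell\in\{0,1,2,3\}$, a contradiction.

Hence, $Q$ contains the entire slot $(a_i,a_{i+1})$ that its team has in the cell, and $|F|\ge2$. A cell has at most one fragment of size at least $2$, and this fragment has at most one parent. It follows that every rich agent of the cell lies in this same slot, so $a_{i+2}$ is not rich.

Moreover, $a_i$ is a junior in the team of $Q$, so $u(a_i)\le J+\ell\le J+3$. The slot $(a_{i+2},a_i)$ is therefore open. ∎

At most $3N/3.7\le0.82N$ cells receive $3.7$ or more tokens. By (2) and Claim 3.1, at least $0.09N$ cells have an open slot. Choose one open slot in each of them.

As long as at least $0.01N$ chosen slots are unused, property (a) supplies a team made of $r$ unused chosen slots. We obtain at least $0.08N/r\ge n/(20k)$ pairwise disjoint teams, each of which $\alpha$-blocks $P$. ∎

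Theorems 1 and 3 determine the order of the required capacity.

**Corollary 4.** *There is an absolute constant $\delta>0$ such that the following holds. Let $k\ge30$ and $\alpha=1$, or let $k\ge100$ and $1\le\alpha\le1.1$. Then, for all large $n$,*
$$\delta n<K_{k,\alpha}(n)\le\frac{n+k}{2}.$$
*Moreover, for all large $n$ there is an unweighted graph $G$ on $n$ agents such that $(G,K)$ has an empty core for every $K$ with $30\le K\le\delta n$.*

## 5 Stability without Enlargement

When the organizer and the deviators have the same size bound, much smaller groups can cause instability.

**Theorem 5.** *For every $k\ge5$, there is an unweighted graph $G$ such that the core of $(G,k)$ is empty.*

The construction has many odd cycles that share a pool of helpers. There are too many helpers for almost all of them to reach utility $k-1$, so many are willing to deviate. However, there are too few helpers to keep the cycles from deviating with them.

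*Proof.* Let $h=k-3$, let $m>k$ be odd, and let $\varepsilon=1/(2(k+1)h(m+1))$. Let $N$ be a large even integer.

**The construction.** Create $N$ *cells*. Each consists of a cycle $v_1,\dots,v_m$ and agents $z_1,\dots,z_m$, where $z_i$ is adjacent to $v_i$. Indices are taken modulo $m$. We call all these agents *cell agents*, and we call the $v_i$ *cycle agents*. *Slot $i$* of a cell is the path $v_{i-1},v_i,z_i$. Its *center* is $v_i$, and its *ends* are $v_{i-1}$ and $z_i$.

Next, create
$$M=\Big(\frac{h(m-1)}2+\frac32\Big)N$$
*helpers*. Each helper $y$ has her own set $R_y$ of $k-2$ *private agents*, and $R_y\cup\{y\}$ is a clique.

Apply Lemma 2 with the cells and the helpers as sites. Use the above $\varepsilon$, together with $r=k$, $L=2k+4$, $\eta=1/2$ and a sufficiently large $c$. There are two patterns.

- A *ring* is a tuple of $k$ cell agents. We join them in a cycle.
- A *team* is a tuple of one slot and $h$ helpers. We join each of its helpers to all its other members.

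A team has $k$ agents. Within it, the two ends have $k-2$ friends each, and the other members have $k-1$.

**Claim 5.1.** *The following properties hold.*

1. *Every cycle of length at most $k$ on cell agents is a ring.*
2. *Each non-private friend of a helper $y$ shares exactly one team with $y$. If two such friends are joined by a path of length at most $k$ that avoids $y$, then they share the same team with $y$.*

*Proof.* A path of length at most $k$ between non-private agents contains no private agent. It gives a walk of length at most $2k$ in $\Gamma$, since each of its edges either stays inside a cell or comes from a tuple.

For (1), the cycle is not contained in a cell because $m>k$, so it uses an edge of some ring $\rho$. If the cycle is not $\rho$, then it contains a path between two distinct agents of $\rho$ that uses no edge of $\rho$. These agents lie in distinct cells. We obtain a cycle of length at most $2k+2$ through $\rho$ in $\Gamma$, contrary to (b).

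For (2), two different teams would be connected in $\Gamma-y$ by a walk of length at most $2k+2$. Together with $y$, this gives a cycle of length at most $2k+4$, again contrary to (b). ∎

Assume, towards a contradiction, that $P$ is in the core. We may assume that its coalitions are connected, since splitting a coalition into its components changes no utility.

**Claim 5.2.** *Every helper $y$ has $u(y)\ge k-2$. If her coalition meets $R_y$, then it contains at least $k-3$ members of $R_y$.*

*Proof.* The clique $R_y\cup\{y\}$ does not block, so one of its members has utility at least $k-2$. If this member is private, then her coalition contains the whole clique. In either case $u(y)\ge k-2$.

The clique $R_y$ does not block either, so one of its members has utility at least $k-3$. If she is not with $y$, then she is with all of $R_y$, and the coalition of $y$ does not meet $R_y$. If she is with $y$, then so are at least $k-4$ other members of $R_y$. ∎

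Fewer than $\varepsilon N$ cell agents have utility at most $1$, since otherwise (a) supplies a blocking ring. Call a coalition *clean* if all its cell agents have utility at least $2$. Fewer than $k\varepsilon N$ agents lie in coalitions that are not clean.

**Claim 5.3.** *Let $C$ be a clean coalition with at least two helpers. Then there is a slot that contains all the cell agents of $C$, and each end of this slot that belongs to $C$ has utility at most $k-2$. If some helper in $C$ has utility $k-1$, then $C$ is a team.*

*Proof.* By Claim 5.2, each helper in $C$ is adjacent to all other members of $C$ except at most one. If $C$ met some $R_y$, then it would contain $y$ by connectivity, and hence at least two members of $R_y$. Another helper is adjacent to neither of them. So $C$ has no private agents, and every member has at least two friends in $C$.

Let $y,y'\in C$ be distinct helpers. All members of $C\setminus\{y,y'\}$ except at most one are adjacent to $y'$. The exceptional member, if there is one, has a friend in $C\setminus\{y\}$. Thus, $C\setminus\{y\}$ is connected. By Claim 5.1(2), the helper $y$ and all her friends in $C$ lie in a single team $T(y)$. In particular, $C=T(y)$ if $u(y)=k-1$.

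Fix $y$ and write $T=T(y)$. If $C\subseteq T$, then the slot of $T$ has the required properties. Otherwise, $C\setminus T$ consists of a single agent $x$.

Every other helper $y'\in C\cap T$ is a friend of $y$, so $T(y')=T$. Hence, $x$ is adjacent to no helper of $C\cap T$, and all her friends in $C$ lie in the slot of $T$. If $x$ were a cell agent, two of these friends would give a cycle of length at most $4$, contrary to Claim 5.1(1). So $x$ is a helper.

Since $u(x)\ge k-2\ge3$, the coalition $C$ contains the entire slot. Its two ends are not adjacent, so each has utility at most $k-2$. ∎

**Many helpers are willing to deviate.** Consider a clean coalition in which some helper $y$ has utility $k-1$. If it contains another helper, then it is a team, with $h$ helpers and two cycle agents of the same cell.

Otherwise $y$ is its only helper. Since $|R_y|=k-2$, the coalition contains a cell agent, and by cleanliness it contains two adjacent cell agents. Both are friends of $y$, so they lie in one slot by Claim 5.1(2). One of them is therefore a cycle agent.

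Let $t$ be the number of coalitions of $P$ that are teams. Since $m$ is odd, $t\le(m-1)N/2$. The number of helpers with utility $k-1$ is thus at most
$$ht+(mN-2t)+k\varepsilon N\le\Big(\frac{h(m-1)}2+1\Big)N+k\varepsilon N\le M-\varepsilon N,$$
where we used $h\ge2$. So at least $\varepsilon N$ helpers have utility at most $k-2$.

Call a slot *open* if its center has utility at most $k-2$ and its ends have utility at most $k-3$. If $\varepsilon N$ or more slots were open, then (a) would supply a blocking team. Hence, at least $(1-(k+1)\varepsilon)N$ cells have no open slot and meet only clean coalitions. We call these cells *settled*.

**The settled cells need too many helpers.**

**Claim 5.4.** *If an agent $a$ of a settled cell has $u(a)\ge k-2$, then her coalition $C$ contains at least $h$ helpers.*

*Proof.* If $C$ has no helper, then it consists of cell agents and has minimum degree at least $2$. By Claim 5.1(1), it is a ring without chords. This gives $u(a)=2<k-2$, a contradiction.

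So $C$ has a helper. Let $U$ be the component of $a$ among the cell agents of $C$. We show that $U$ lies in a slot. If $C$ has at least two helpers, this follows from Claim 5.3.

Suppose that $C$ has exactly one helper $y$. Then $|U|\le k-1$, so $U$ is a tree by Claim 5.1(1). It has at least three agents, because $u(a)\ge3$. Its leaves are friends of $y$ since $C$ is clean, and they lie in one slot by Claim 5.1(2). If the path in $U$ between two leaves differed from their path in the slot, we would obtain a cycle of length at most $k$ that uses an edge of the slot. Such a cycle is not a ring, which is impossible. Thus, $U$ lies in the slot.

Now assume that $C$ has at most $h-1=k-4$ helpers. Then $u(a)\ge k-2$ forces $U$ to be the whole slot, with center $a$ and $u(a)=k-2$. Each end has utility at most $1+(k-4)=k-3$. The slot is open, a contradiction. ∎

Fix a settled cell. For each $i$, slot $i$ is not open, so it has a *witness*. The witness is either $v_i$ with utility $k-1$, or one of $v_{i-1},z_i$ with utility at least $k-2$.

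By Claim 5.4, the coalition of a witness has at least $h\ge2$ helpers. By Claim 5.3, its cell agents lie in a single slot $j$ of this cell, and among them only $v_j$ can have utility $k-1$. Such a coalition can therefore contain witnesses only for slots $j$ and $j+1$.

Consequently, each settled cell has at least $(m+1)/2$ such coalitions, and different cells have different ones. Counting their helpers gives
$$M\ge(1-(k+1)\varepsilon)N\cdot\frac{h(m+1)}2=\Big(\frac{h(m-1)}2+h-\frac14\Big)N>M,$$
since $h\ge2$. This contradiction shows that the core is empty. ∎

## 6 Conclusions and Future Work

We studied whether larger coalitions restore stability in ASHGs with bounded coalition size. Against groups of any fixed size $k\ge30$, the required coalition size is $\Theta(n)$ in the worst case, even for unweighted graphs of bounded degree. Without enlargement, the unweighted core may be empty for every $k\ge5$.

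Several questions remain open. The core is always non-empty in the unweighted setting for $k\le3$ [12, 14], and we do not settle the case $k=4$. We also do not know the least $k$ for which $K_{k,1}(n)$ is unbounded; it lies between $4$ and $30$. For fixed $k\ge100$, the required capacity is linear at factor $1.1$ and at most $k$ at factor $2$, and it would be interesting to locate the transition. Finally, our constant $\delta$ is far from the constant $1/2$ of Theorem 1. For example, we do not know whether coalitions of size $n/3+o(n)$ suffice for every fixed $k$.
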